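# Graded Linear Tabling for the Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear tabling computes the well-founded semantics top-down on a single stack. It stores no suspended derivations, so it must recompute them. With $N$ tabled subgoals and answers, the bound given for SLT-resolution is $O(N^2)$ applications of each program clause to each subgoal. Iterating the alternating fixpoint gives the same bound.

We show that this quadratic factor can be avoided. We consider queries that, when negative tabled literals are skipped, do not flounder, generate finitely many subgoals and answers, and have only ground answers. A *pass* is a depth-first search that applies each program clause once to each subgoal, and $W$ denotes its length. (1) A deterministic procedure computes the well-founded answers in $O(N^{3/2})$ passes and $O(N)$ space. It attaches numerical grades to tabled answers. With $K\le\sqrt N$ grades it makes $O(N^2/K)$ passes, which is optimal up to a logarithmic factor among deterministic procedures that see an arbitrary program only through such graded passes. (2) A randomized procedure that is always correct makes $O(N\log W)$ passes and uses $O(N^2\log W)$ space with high probability. (3) For procedures that read the clause instances in a fixed order with space polynomial in $N$, the exponent of $N$ in this pass bound cannot be lowered, even without negation.

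## 1 Introduction

Prolog owes much of its efficiency to the *linearity* of its derivations. Each step either extends the latest goal or backtracks, so one stack holds the entire computation. Prolog may loop, however, and it does not compute the well-founded semantics [21].

SLG-resolution [5] repairs both defects by tabling. It suspends subgoals and records conditional answers, and this stored material can be far larger than the set of subgoals and answer atoms. Shen, Yuan and You [18] introduced SLT-resolution as a linear alternative. It tables only atoms, and it marks a derivation by a single symbol $u^*$ when a negative literal is not yet decided.

They identify the cost of this design as its main shortcoming. If $N$ bounds the number of atoms, they allow $O(N)$ recursions, and in each recursion a clause may be applied to a subgoal $O(N)$ times. The alternating fixpoint [20], evaluated without storing the ground program, meets the same quadratic factor: there may be $\Theta(N)$ alternations, each with $\Theta(N)$ inner iterations. A positive program needs only $N+1$ iterations.

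This raises a question: *does well-founded negation force a linear method to repeat its work quadratically often?* There is some reason to expect so. A non-ground subgoal generates the clause instances for all its answers together, so revisiting one answer may cost as much as revisiting all of them. Moreover, Parys [16] proved that an alternating fixpoint needs nearly quadratically many applications of a black-box operator to sets.

In this paper we show that the answer is no. The upper bounds hold for *admissible* queries (Definition 3.2), which satisfy the finiteness and groundness conditions stated in the abstract. Let $n\le N$ be the number of candidate answers.

- **Linear space suffices for $O(n^{3/2})$ passes.** *Graded linear tabling* is deterministic and stores a constant number of counters per answer. Each derivation carries one of $K$ grades, and the number of passes is $O(n^{3/2}+n^2/K)$ (Theorem 5.1). The main new ingredient is a credit rule that exposes an unfounded set with $u$ undetected atoms within $u+1$ stages, without certifying the other atoms first.

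- **Nearly quadratic space suffices for almost linearly many passes.** A random cache of clause instances gives $O(n\log W)$ passes. If $W$ is polynomial in $n$, a cache of size $O(n^{2+\delta})$ gives $O(n)$ passes for any fixed $\delta>0$, as for positive programs. The cache bounds hold with high probability (Theorem 5.2).

- **Both results are nearly optimal in their models.** Deterministic procedures restricted to $K$-graded passes need $\Omega(n^2/(K\log n))$ passes on programs of unrestricted size. This matches the first result up to a logarithm for $K\le\sqrt n$. Procedures that read the clause instances in a fixed order with polynomial space need $\Omega(n/\log n)$ passes, already for positive programs with bodies of logarithmic length. Both lower bounds follow from published theorems (Section 5.3).

### 1.1 Notation and Terminology

We use the terminology of Lloyd [12]. Let $P$ be a general logic program and $G_0={\leftarrow}A_0$ a top goal. Each predicate is either *tabled* or *base*. Base predicates are defined by ground facts, and there need not be any. The predicate of $A_0$ is tabled. We use the leftmost computation rule and identify variant atoms.

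A *rule* is a ground clause. For a rule $r$, we write $\mathrm{head}(r)$ for its head, and $\mathrm{pos}(r)$ and $\mathrm{neg}(r)$ for the sets of atoms occurring positively and negatively in its body.

Time is counted in *steps*. A step is a resolution step, a table access, an arithmetic operation or a biased coin toss. Space is counted in *cells*, each holding an atom, a stack frame or a counter. The program itself is read-only. Time and space bounds treat the maximum body length as a constant. Our upper bounds on the number of passes hold for every body length.

## 2 The Well-Founded Semantics

In this section we recall the alternating fixpoint and prove a lemma about the rules that it needs.

**Definition 2.1.** Let $R$ be a collection of rules over a set $V$ of atoms. For $J,X\subseteq V$, let
$$\Phi_J(X)=\{\mathrm{head}(r): r\in R,\ \mathrm{pos}(r)\subseteq X,\ \mathrm{neg}(r)\cap J=\emptyset\}.$$
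Let $\Gamma(J)$ be the least fixpoint of $\Phi_J$. We write $\Gamma^Q$ when the rules $Q$ are used in place of $R$.

The set $\Phi_J(X)$ grows with $X$ and shrinks as $J$ grows. Hence $\Gamma$ is antimonotone. By Van Gelder's theorem [20], the true atoms of the well-founded model $WF(R)$ form the least fixpoint $T^*$ of $\Gamma^2$. The atoms that are not false form $\Gamma(T^*)$, the greatest fixpoint of $\Gamma^2$. We write $F^*=V\setminus\Gamma(T^*)$.

Suppose now that $|V|=n$ is finite. The *alternating sequence* is
$$T_0=\emptyset,\qquad M_i=\Gamma(T_i),\qquad T_{i+1}=\Gamma(M_i).$$
The $T_i$ increase and the $M_i$ decrease. Let $q\le n$ be the first index with $T_{q+1}=T_q$. Then $T_q=T^*$.

**Definition 2.2.** The *depth* $d_J(a)$ is the least $j$ with $a\in\Phi_J^j(\emptyset)$, or $n+1$ if there is none. A set $U\subseteq V$ is *unfounded* w.r.t. $J$ if $U\cap\Phi_J(V\setminus U)=\emptyset$.

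Thus $d_J(a)\le n$ exactly when $a\in\Gamma(J)$, and $V\setminus\Gamma(J)$ is unfounded w.r.t. $J$. When $J$ grows, depths do not decrease and unfounded sets stay unfounded.

Each $M_i$ has a derivation with at most $n$ rules. The next lemma shows that one choice of rules serves the whole sequence.

**Lemma 2.1.** There is a set $B\subseteq R$ with $|B|\le n$ such that $\Gamma^B(T_i)=M_i$ for all $i\le q$.

**Proof:** For $a\in M_0$, let $i(a)$ be the largest $i\le q$ with $a\in M_i$, and let $d(a)=d_{T_{i(a)}}(a)$. Choose a rule $r_a$ with head $a$ such that $\mathrm{neg}(r_a)\cap T_{i(a)}=\emptyset$ and every $b\in\mathrm{pos}(r_a)$ has $d_{T_{i(a)}}(b)<d(a)$. Let $B$ consist of these rules.

Order $M_0$ by decreasing $i(a)$ and then by increasing $d(a)$. Every $b\in\mathrm{pos}(r_a)$ lies in $M_{i(a)}$. So either $i(b)>i(a)$, or $i(b)=i(a)$ and $d(b)<d(a)$. In both cases $b$ precedes $a$.

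If $a\in M_i$, then $i\le i(a)$. Hence $\mathrm{neg}(r_a)\cap T_i=\emptyset$ and $\mathrm{pos}(r_a)\subseteq M_i$. Induction along the order gives $M_i\subseteq\Gamma^B(T_i)$. The reverse inclusion follows from $B\subseteq R$. $\Box$

## 3 Graded Passes and Graded Linear Tabling

We first describe the search that our procedures repeat.

**Definition 3.1 (local trees).** Let $V$ be a set of ground atoms and $A$ a tabled atom. The *local tree* of $A$ over $V$ has root ${\leftarrow}A$. The children of the root are its resolvents with program clauses. Every other nonempty goal is expanded on its leftmost literal $L$.

1. If $L$ is a base literal, it is evaluated against the facts.
2. If $L$ is a tabled atom, then $L$ is *called*, and the children are the resolvents with the atoms of $V$.
3. If $L=\neg A'$ with $A'$ tabled, then $A'$ is *called*, and the only child is the goal with $L$ deleted.

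A branch ending in the empty goal *produces* the corresponding instance of its program clause, with the base literals omitted. The head of that instance is a *candidate answer*.

**Definition 3.2 (admissible queries).** Start with $\mathcal C=\{A_0\}$ and $V=\emptyset$. Repeatedly add to $\mathcal C$ the atoms called in the local trees of $\mathcal C$, and add to $V$ the candidate answers of those trees. The query is *admissible* if this process ends with finite sets, all selected negative literals are ground, and all candidate answers are ground.

For example, every query to a function-free program is admissible if each variable of a clause occurs in a positive body literal, and each variable of a negative literal occurs in a positive literal to its left.

From now on the query is admissible, and $\mathcal C$ and $V$ are the final sets. Put $n=|V|$ and $N=|\mathcal C|+n$. Let $W$ be the total number of nodes in the local trees of $\mathcal C$. Let $R$ be the list of produced rules, one per successful branch, with every literal $\neg b$ such that $b\notin V$ deleted. Its length is $m\le W$.

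**Lemma 3.1.** Let $a$ be a ground instance of an atom in $\mathcal C$. If $a\notin V$, then $a$ is false in $WF(P)$. Otherwise it has the same truth value in $WF(P)$ and $WF(R)$.

**Proof:** Let $P'$ be the Herbrand instantiation of $P$ with the base literals evaluated away. This does not change the truth values of tabled atoms. Let $I\supseteq V$ be the set of ground instances of atoms in $\mathcal C$. We claim that
$$\Gamma^{P'}(J)\cap I=\Gamma^R(J\cap I)\qquad\text{whenever }J\cap I\subseteq V.\tag{1}$$

Each rule of $R$ comes from a rule of $P'$. Its deleted negative atoms lie in $I\setminus V$, and hence outside $J$. This proves $\supseteq$.

For $\subseteq$, use induction on the derivation of $a\in\Gamma^{P'}(J)\cap I$. Let $a$ be an instance of $A\in\mathcal C$, and follow the clause instance deriving $a$ from left to right in the local tree of $A$. Each selected positive tabled literal is called, so its instance $b$ in that clause lies in $I$. By induction $b\in\Gamma^R(J\cap I)\subseteq V$, and the branch can continue by resolving with $b$. By admissibility the branch produces exactly the given ground clause. Thus $a\in\Gamma^R(J\cap I)$.

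Both sides of (1) lie in $V$, so (1) can be applied repeatedly. By transfinite induction, the alternating sequences of $P'$ and $R$ agree on $I$. $\Box$

It therefore suffices to compute $WF(R)$. We assume $n\ge1$, since otherwise the query is false.

**Definition 3.3 (passes).** A *pass* is a depth-first search starting with the local tree of $A_0$. When it calls an atom whose tree has not yet been entered in this pass, it searches that tree at once, on top of the current stack. It then continues with the calling node.

This is the lazy strategy with subgoal optimization of Zhou, Sato and Shen [22]. A pass is linear, since nothing is resumed out of stack order.

**Lemma 3.2.** The sets $\mathcal C$ and $V$ can be computed in at most $n+1$ passes. Each later pass produces the list $R$, always in the same order. Every pass takes $O(W)$ steps and $O(N)$ cells.

**Proof:** Start with an empty answer table, and add the new candidate answers at the end of each pass. Everything found belongs to the sets of Definition 3.2, so only subtrees of the final local trees are searched. A pass that adds no answer has searched the tree of every atom it called. Its calls and answers are therefore closed under Definition 3.2, and equal $\mathcal C$ and $V$. Later passes repeat this search. Each pass enters each local tree at most once, and the stack holds at most one branch of each tree. $\Box$

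We can thus read $R$ repeatedly without storing it. The remaining arguments apply to any list $R$ of rules over $V$.

**Definition 3.4 (graded passes).** A *$K$-graded pass* receives a set $J\subseteq V$ and a map $g:V\to\{1,\dots,K,\infty\}$. A branch starts with grade 1 and takes the maximum with the grade of each answer it consumes. Its rule $r$ is ignored if $\mathrm{neg}(r)\cap J\ne\emptyset$. The pass returns $g'$, where $g'(a)$ is the least grade of a remaining rule with head $a$, or $\infty$ if there is none.

For $1\le i\le K$ we have
$$\{a:g'(a)\le i\}=\Phi_J(\{a:g(a)\le i\}).$$
So one $K$-graded pass evaluates $\Phi_J$ on any chain $X_1\subseteq\dots\subseteq X_K$. It needs only one extra counter per stack frame.

Our procedure maintains a set $T$ of true atoms. For each $a\in V$ it also maintains a *level* $\ell(a)\in\{1,\dots,n+1\}$ and a *credit* $c(a)\ge0$. Put
$$L_j=\{a:\ell(a)<j\},\qquad F=\{a:\ell(a)=n+1\}.$$
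An atom $a\notin F$ is *supported* if $a\in\Phi_T(L_{\ell(a)})$, and *unsupported* otherwise. To *raise* an atom is to add 1 to both its level and its credit. We use two operations.

- **LIFT** raises all unsupported atoms simultaneously.
- **SWEEP**$(Y)$ sets $Z=Y\setminus F$ and repeats the following until $Z$ is empty. Let $j$ be the least level in $Z$. Remove from $Z$ its supported atoms of level $j$. Raise its other atoms of level $j$, and remove any that reach level $n+1$.

**Definition 3.5 (graded linear tabling).** Let $\tau=\lceil\sqrt n\rceil$.

```
function GLT
begin
  T := ∅;  ℓ(a) := 1 and c(a) := 0 for all a in V;
  loop
    1. while Φ_{V∖F}(T) ⊄ T do T := T ∪ Φ_{V∖F}(T);
    2. if no atom is unsupported then return (T, F);
    3. perform LIFT τ times;
    4. Y := {a : c(a) ≥ τ};
       c(a) := c(a) − τ for all a in Y;
       SWEEP(Y)
end
```

One execution of the loop body is a *stage*.

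**Example 3.1.** Consider the following rules over $n=3k$ atoms:
$$e_1,\qquad e_{i+1}\leftarrow e_i,\qquad p_{i+1}\leftarrow\neg s_i\qquad(1\le i<k),$$
$$p_i\leftarrow p_i,\qquad s_i\leftarrow\neg p_i\qquad(1\le i\le k).$$
All the $p_i$ are false, but $p_{i+1}$ becomes unfounded only after $p_i$ has been found false. The alternating sequence has $\Theta(k)$ terms. Because of the $e_i$, computing each $M_i$ from scratch takes at least $k$ applications of $\Phi$.

LIFT alone is no better, since the $p_i$ climb through all $n$ levels one after another. In GLT, $p_i$ earns $\tau$ credits in the stage in which it becomes unfounded. The sweep of that stage takes it to level $n+1$. As Section 5.1 shows, this sweep crosses $K$ levels per pass.

## 4 Soundness and Completeness of Graded Linear Tabling

In this section we prove that GLT ends after linearly many stages and returns the well-founded model.

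**Lemma 4.1.** Throughout the computation, $\ell\le d_T$, $T\subseteq T^*$, and $F\subseteq V\setminus\Gamma(T)\subseteq F^*$.

**Proof:** The first two assertions hold initially, and together they imply the third. We show that they are preserved.

Only unsupported atoms are raised. If $\ell(a)=d_T(a)=j\le n$, then
$$a\in\Phi_T(\{b:d_T(b)<j\})\subseteq\Phi_T(L_j),$$
so $a$ is supported. Raising therefore preserves $\ell\le d_T$. Enlarging $T$ preserves it too.

Line 1 adds only atoms of $\Phi_{V\setminus F}(T)\subseteq\Phi_{V\setminus F^*}(T^*)=T^*$. $\Box$

**Lemma 4.2.**

1. After SWEEP$(Y)$, every atom of $Y$ is supported or belongs to $F$.
2. If $U$ is unfounded w.r.t. $T$ and $U\not\subseteq F$, then every atom of least level in $U$ is unsupported.

**Proof:** 1. Suppose an atom leaves $Z$ as a supported atom of level $j$. From then on the sweep raises only atoms of level at least $j$. So $L_j$ does not change, and the atom stays supported.

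2. Let $j\le n$ be the least level in $U$. Then $L_j\subseteq V\setminus U$, so $U\cap\Phi_T(L_j)=\emptyset$. $\Box$

An unfounded set may be spread over many levels, and its higher atoms may look sound for a long time. A sweep can therefore stop short, at an atom that has no credit. The central lemma shows that each atom of the set can be responsible for this only once.

**Lemma 4.3.** Suppose that after line 1 of stage $s_0$, the set $U$ is unfounded w.r.t. $T$ and $u=|U\setminus F|\ge1$. Then $U\subseteq F$ by the end of stage $s_0+u$.

**Proof:** The set $U$ stays unfounded as $T$ grows. By Lemma 4.2(2), the procedure cannot return while $U\not\subseteq F$.

Assume, on the contrary, that $U\not\subseteq F$ at the end of stage $s_0+u$. For $s_0\le s\le s_0+u$, let $\mu_s\le n$ be the least level in $U$ at the end of stage $s$, and let $b_s\in U$ have that level. Let $Y_s$ be the set swept in stage $s$. By Lemma 4.2(2), $b_s$ is unsupported at the end of stage $s$. Lemma 4.2(1) then gives
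$$b_s\notin Y_s.\tag{2}$$
By Lemma 4.2(2), each LIFT increases the least level in $U$. Hence
$$\mu_t\ge\mu_s+(t-s)\tau\qquad(s<t).\tag{3}$$

Suppose $b_s=b_t=b$ for some $s<t$. By (2), the sweep of stage $t$ does not move $b$. So $b$ already has level $\mu_t$ when $Y_t$ is formed. By (3), it has by then earned at least $(t-s)\tau$ credits since the end of stage $s$. It has paid only in stages $s+1,\dots,t-1$, at most $\tau$ in each. Thus $c(b)\ge\tau$ when $Y_t$ is formed, and $b\in Y_t$. This contradicts (2).

The $u+1$ atoms $b_s$ are therefore distinct. Levels never decrease, so all of them belong to the original set $U\setminus F$. That set has only $u$ elements, a contradiction. $\Box$

**Theorem 4.4.** GLT terminates after at most $3n+1$ stages.

**Proof:** Divide the stages into consecutive *phases*. After line 1 of the first stage of a phase, put $U=V\setminus\Gamma(T)$ and $u=|U\setminus F|$.

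If $u\ge1$, end the phase with the first stage after which $U\subseteq F$. By Lemma 4.3 it has at most $u+1\le2u$ stages. The sets $U\setminus F$ of different phases are disjoint, so these phases have at most $2n$ stages in total.

If $u=0$, let the phase consist of all remaining stages. Now $F=V\setminus\Gamma(T)$, so by Lemma 4.1 the set $F$ cannot change unless $T$ does. Line 1 has just been completed, so $T$ cannot change unless $F$ does. Both are therefore fixed.

We show that $\ell\ge\min(i+1,d_T)$ after $i$ further LIFTs, for $0\le i\le n$. This is clear for $i=0$. If $\min(i,d_T)\le\ell\le d_T$, then $L_i=\{a:d_T(a)<i\}$. Every atom with $\ell(a)=i<d_T(a)$ is then unsupported, and the next LIFT raises it.

After $n$ LIFTs we have $\ell=d_T$, and every atom outside $F$ is supported. So the last phase has at most $\lceil n/\tau\rceil+1\le n+1$ stages. $\Box$

**Theorem 4.5.** GLT returns $(T^*,F^*)$. For an admissible query, a ground instance of $A_0$ is true in $WF(P)$ if it lies in $T$, false if it lies in $F$ or outside $V$, and undefined otherwise.

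**Proof:** On return, every atom outside $F$ is supported. Induction on levels gives $V\setminus F\subseteq\Gamma(T)$, and Lemma 4.1 gives equality. By line 1, $T$ is closed under $\Phi_{V\setminus F}$. Hence $\Gamma^2(T)=\Gamma(V\setminus F)\subseteq T$, which implies $T^*\subseteq T$. Lemma 4.1 now gives $T=T^*$, and so $F=F^*$. The second assertion follows from Lemma 3.1. $\Box$

## 5 Optimizations and Computational Complexity

We now count passes. The first two optimizations implement GLT with few graded passes. The third spends more space to reduce the number of passes further.

### 5.1 Sharing a Pass among Levels

To *test* level $j\le n$ is to compute $\Phi_T(L_j)$. The sets $L_j$ form a chain, so one $K$-graded pass tests any $K$ levels.

**Optimization 1.** Test all levels for line 2, and reuse the results for the first LIFT of the stage. For each later LIFT of that stage, test only the levels that received an atom in the preceding LIFT.

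This is correct. If level $j$ received no atom, then $L_j$ has not changed. The atoms now at level $j$ were there before and were not raised, so they are still supported.

**Optimization 2.** In a sweep, let $j$ be the least level in $Z$. Use one pass to evaluate $\Phi_T$ on the chain
$$X_i=L_i\setminus Z,\qquad j\le i\le\min(j+K-1,n).$$
With these results, carry out iterations of the sweep until one of them removes an atom from $Z$, or until $K$ iterations are complete. Then repeat.

This is also correct. An iteration that removes no atom raises at least one, and increases the least level in $Z$ by exactly one. When the sweep reaches level $i$, all atoms of $Z$ have level at least $i$, and no other atom has moved since the pass. The current $L_i$ is therefore $X_i$.

**Theorem 5.1.** For every $K\ge1$, GLT computes $WF(R)$ with $O(n^{3/2}+n^2/K)$ $K$-graded passes. In particular, an admissible query can be answered deterministically by linear tabling with $O(n^{3/2})$ passes, $O(n^{3/2}W)$ steps and $O(N)$ cells.

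**Proof:** Let $S\le3n+1$ be the number of stages. Each atom is raised at most $n$ times, so there are at most $n^2$ raises, and at most $n^2$ credits are earned. Each membership in a swept set costs $\tau$ credits. Hence
$$\sum_s|Y_s|\le n^2/\tau.$$

In line 1, every pass except the last of its stage enlarges $T$. This accounts for at most $n+S$ passes.

Under Optimization 1, lines 2 and 3 test at most $Sn+n^2$ levels, in at most $S\tau$ groups. They use at most $S\tau+(Sn+n^2)/K$ passes.

Under Optimization 2, each pass in line 4 leads to a removal from $Z$ or to at least $K$ raises. There are at most $n^2/\tau+n^2/K$ such passes.

The total is $O(n\tau+n^2/\tau+n^2/K)=O(n^{3/2}+n^2/K)$.

For the second assertion, take $K=\tau$ and use Lemma 3.2 and Theorem 4.5. With atoms kept in lists by level, the remaining work is $O(n)$ per pass and $O(1)$ per raise. Since $n\le W$, the time bound follows. Apart from the tables and the stack, only a constant number of counters per atom are stored. $\Box$

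### 5.2 Caching a Sample of the Rules

By Lemma 2.1, $n$ rules determine all the sets $M_i$. We do not know them in advance, since they depend on the whole alternating sequence. We can nevertheless learn enough rules by reweighting, in the manner of Clarkson [7] and Alon et al. [1].

A rule $r$ *escapes* from $X$ under $T$ if
$$\mathrm{neg}(r)\cap T=\emptyset,\qquad \mathrm{pos}(r)\subseteq X,\qquad \mathrm{head}(r)\notin X.$$
Equal rules at different positions of $R$ are treated as distinct. The length $m$ of $R$ is counted while the tables are built. Fix an integer $\beta\ge2$ and put
$$h=\max(1,\lceil\log_\beta m\rceil),\qquad D=nh,\qquad\lambda=\min(1,3nD/m).$$

**Optimization 3.** Replace GLT by the following procedure, which keeps a cache $Q$ of rules and a list $H$ of sets.

```
function CLT
begin
  T := ∅;  H := the empty list;  Q := ∅;
  in one pass, add each rule to Q with probability λ;
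  loop
    repeat
      X := Γ^Q(T), computed in memory;  append X to H;
      in one pass, for each rule r escaping from X under T:
        k := the number of entries X' of H with
             pos(r) ⊆ X' and head(r) ∉ X';
        add r to Q with probability min(1, λβ^k)
    until no rule escaped;
    T' := T;
    while Φ_X(T') ⊄ T' do T' := T' ∪ Φ_X(T');
    if T' = T then return (T, V∖X) else T := T'
end
```

We call a pass of the inner repeat loop a *check*. A check *fails* if some rule escapes.

**Theorem 5.2.** CLT always returns $(T^*,F^*)$. For an admissible query it makes at most $nh+4n+4$ passes, including those that build the tables. With probability at least $1-2e^{-n}$, it takes $O(nhW)$ steps and $O(N+\beta n^2h)$ cells.

**Proof:** *Correctness.* Suppose $T=T_i$. Since $Q\subseteq R$, we have $X\subseteq M_i$. No rule escapes exactly when $X$ is closed under $\Phi_{T_i}$, that is, when $X=M_i$. The while loop starts from $T_i\subseteq\Gamma(M_i)$, so it computes $T_{i+1}$. Thus CLT follows the alternating sequence.

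*Passes.* A rule whose negative atoms avoid the current $T$ also avoided every earlier $T$. Hence $k$ is the number of checks so far in which $r$ has escaped. A rule in $Q$ cannot escape from $\Gamma^Q(T)$. Since $\lambda\beta^h\ge1$, no rule escapes more than $h$ times.

Let $B$ be as in Lemma 2.1. In a failed check, $X$ is a proper subset of $M_i=\Gamma^B(T_i)$, so some rule of $B$ escapes. There are therefore at most $|B|h\le D$ failed checks. There are also at most $n+1$ successful checks, $2n+1$ passes in the while loops, one sampling pass, and $n+1$ passes to build the tables.

*Size of the cache.* Call each random decision to add a rule a *trial*. Fix $X\subseteq V$ and $i\le q$, and let $E$ be the set of rules escaping from $X$ under $T_i$. This set does not depend on the random choices.

Let $\sigma$ be the sum of the success probabilities of the trials made so far on rules of $E$. Put $\xi=e^\sigma$ if all these trials were unsuccessful, and $\xi=0$ otherwise. Since $(1-p)e^p\le1$, the process $\xi$ is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever reaches $e^{3n}$ with probability at most $e^{-3n}$.

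There are at most $(n+1)2^n\le4^n$ pairs $(X,i)$. With probability at least $1-e^{-n}$, none of their processes reaches $e^{3n}$. Assume this event.

At the start of a check, no rule of the corresponding set $E$ is in $Q$. So all trials on $E$ have been unsuccessful, and $\sigma<3n$. The latest trial on a rule $r\in E$ had some probability $p_r\ge\lambda$, and its next trial has probability at most $\beta p_r$. Consequently
$$|E|<3n/\lambda,\tag{4}$$
and the probabilities of the trials in this check sum to less than $3n\beta$. The sum $\Sigma$ of the probabilities of all trials is thus at most $\lambda m+3n\beta D\le6\beta nD$.

Since $1+(e-1)p\le e^{(e-1)p}$, the running value of $\exp(|Q|-(e-1)\Sigma)$ is also a nonnegative supermartingale starting at 1. With probability at least $1-e^{-n}$, it stays below $e^n$. When both events hold,
$$|Q|\le12\beta nD+n=O(\beta n^2h).$$
The list $H$ has at most $D+n+1\le3D$ entries of $n$ bits each. This gives the space bound.

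*Time.* Computing $\Gamma^Q(T)$ takes $O(n+|Q|)=O(W)$ steps [8]. If $\lambda=1$, no rule ever escapes. Otherwise, by (4), computing all the values $k$ in a check takes $O(nD/\lambda)=O(m)$ steps. Each pass therefore costs $O(W)$ steps with its bookkeeping. $\Box$

Taking $\beta=2$ gives $O(n\log W)$ passes and $O(N+n^2\log W)$ cells. If $m$ is polynomial in $n$ and $\delta>0$ is fixed, taking $\beta=\max(2,\lceil n^\delta\rceil)$ gives $O(n)$ passes and $O(N+n^{2+\delta})$ cells.

### 5.3 Lower Bounds

The following bounds concern the problem that both procedures solve: given $V$ and passes over $R$, compute $WF(R)$.

Parys [16] proved the following. Let $f$ be a monotone function of two subsets of a $k$-element set, accessible only by evaluation. A deterministic algorithm needs $\Omega(k^2/\log k)$ evaluations in the worst case to compute $\nu Y.\mu X.f(Y,X)$. Here $\nu$ and $\mu$ denote greatest and least fixpoints. The two possible orders of these operators are equivalent by duality.

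**Theorem 5.3.** A deterministic procedure that accesses $R$ only through $K$-graded passes needs $\Omega(n^2/(K\log n))$ passes in the worst case, whatever its space. The number and the length of the rules are unrestricted here.

**Proof:** Let $f$ act on subsets of $V_0$, where $|V_0|=\lfloor n/2\rfloor$. For each $a\in V_0$, take a new atom $\bar a$ and the rule $\bar a\leftarrow\neg a$. Whenever $a\in f(Y,X)$, take a rule with head $a$, positive atoms $X$, and negative atoms $\{\bar b:b\in Y\}$. By monotonicity,
$$\Phi_J(X)=\{\bar a:a\in V_0\setminus J\}\ \cup\ f(\{b:\bar b\notin J\},\,X\cap V_0).$$
So $K$ evaluations of $f$ simulate a $K$-graded pass.

Moreover, $\Gamma^2(J)\cap V_0=\mu X.f(J\cap V_0,X)$, and the barred part of $\Gamma^2(J)$ depends only on the barred part of $J$. The atoms of $V_0$ that are not false therefore form $\nu Y.\mu X.f(Y,X)$. Parys's bound now applies. $\Box$

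For the second bound we use pointer chasing [15]. Alice and Bob hold maps $f_A,f_B:[M]\to[M]$. Starting from 1, they apply the maps alternately, beginning with $f_A$, and must find the parity of the $k$-th value. Every randomized protocol with error at most $1/3$ and $k-1$ rounds, in which Alice speaks first, communicates $\Omega(M/k+k)$ bits [14, Corollary 1.3].

**Theorem 5.4.** Fix $c\ge1$ and $0<\varepsilon<1$. Consider randomized procedures with error at most $1/3$ that read $R$ repeatedly in its given order, using at most $n^c$ bits. They need $\Omega(n/\log n)$ passes in the worst case, even for polynomially many positive rules with bodies of length $O(\log n)$. With a constant body length depending on $c$ and $\varepsilon$, they need $\Omega(n^{1-\varepsilon})$ passes.

**Proof:** Choose integers $w$ and $\pi$ with $M=w^\pi\ge n^{c+3}$, and put $k=\lfloor n/(\pi w)\rfloor-1$. Encode each $z\in[M]$ by $\pi$ digits $z_1,\dots,z_\pi$ in base $w$. Use atoms $x(t,i,v)$ for $0\le t\le k$, $1\le i\le\pi$ and $0\le v<w$. There are at most $n$ of them.

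Give the digits of the starting value as facts at $t=0$. For $t\ge1$, $z\in[M]$ and $1\le i\le\pi$, take the rule
$$x(t,i,f(z)_i)\leftarrow x(t-1,1,z_1),\dots,x(t-1,\pi,z_\pi),$$
where $f=f_A$ for odd $t$ and $f=f_B$ for even $t$. By induction on $t$, the true atoms at time $t$ are exactly the digits of the $t$-th value.

List the facts and Alice's rules before Bob's rules. The players can simulate $p$ passes in $2p$ rounds by exchanging the memory contents. If $2p\le k-1$, they communicate at most $n^{c+1}$ bits. The cited bound requires $\Omega(n^{c+2})$ bits. Hence $p\ge k/2$ for large $n$.

For the first assertion take $w=2$ and $\pi=\lceil(c+3)\log_2n\rceil$. For the second take $w=\lceil n^\varepsilon\rceil$ and $\pi=\lceil(c+3)/\varepsilon\rceil$. In both cases the number of rules is polynomial in $n$. $\Box$

## 6 Related Work

The closest procedures are SLT-resolution [18] and its successor SLTNF-resolution [17]. In the notation of [18], if all our calls and answers have term size at most $s$, then $N\le2N(s)$. The $O(N(s)^2)$ applications of each clause to each subgoal allowed there become $O(N(s)^{3/2})$ in Theorem 5.1 and $O(N(s)\log W)$ in Theorem 5.2. Set-at-a-time implementations such as [19] iterate the alternating fixpoint and share its quadratic bound. We know of no earlier subquadratic pass bound for general programs in linear space.

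SLT-resolution is more general in two respects. It accepts non-ground answers. It also prunes a branch when a negated atom is already known to be true, whereas our local trees skip negative tabled literals. Our trees can therefore be larger, and we require them to be finite. SLG-resolution [5] avoids repeated passes altogether by storing its forest, which can take space proportional to $W$.

Raising levels until they are supported is an old technique, found in Even and Shiloach [10] and in Jurdziński's progress measures [11]. It is efficient when the rules of a single atom can be revisited on their own. Example 3.1 shows that it still takes quadratically many rounds. Faster sequential algorithms for restricted bodies are given in [3, 13]. Searching for small unfounded sets first, and charging the work to their size, appears in Lonc and Truszczyński [13] and, for Büchi games, in Chatterjee and Henzinger [4]. These algorithms work on a stored program or graph. What we add is the combination of graded sweeps with credits, and Lemma 4.3.

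The sampling scheme of Section 5.2 adapts Clarkson's reweighting [7] and online set cover [1]. Recovering the weights from stored earlier solutions is due to Assadi, Karpov and Zhang [2]. Lemma 2.1 makes one reweighting process serve all alternations. It is a logic programming counterpart of positional determinacy for games [9].

Recent work on black-box nested fixpoints [23] counts evaluations on sets, so Parys's bound applies to it. Chen, Li and Yannakakis [6] find approximate fixpoints of $\ell_\infty$-contractions in dimension $k$ with $O(k^2\log(1/\varepsilon))$ queries. As we recall, a later version lowers this to $O(k\log(1/\varepsilon))$. A pass with many grades is a query of a similar kind, so that approach may also give few passes. It chooses its queries by exhaustive search, however, and has no polynomial time bound.

## 7 Conclusion

For admissible queries, linear evaluation of the well-founded semantics does not require quadratic recomputation. A few counters per answer reduce the number of passes to $O(n^{3/2})$. Up to $\sqrt n$ grades, the gain is optimal within a logarithmic factor for deterministic graded procedures on unrestricted programs. A random cache of nearly quadratic size reduces the number of passes to $O(n\log W)$. For polynomially many rules read in a fixed order, this is within logarithmic factors of what positive programs already require in polynomial space.

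We have not determined the best number of passes in linear space. Our bounds place its exponent between $1$ and $3/2$. Extending the procedures to non-ground answers also remains open.

## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *SIAM J. Comput.* 39(2), 2009.

[2] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

[3] K. Berman, J. Schlipf and J. Franco. Computing the well-founded semantics faster. *LPNMR*, 1995.

[4] K. Chatterjee and M. Henzinger. An $O(n^2)$ time algorithm for alternating Büchi games. *SODA*, 2012.

[5] W. Chen and D. S. Warren. Tabled evaluation with delaying for general logic programs. *J. ACM* 43(1), 1996.

[6] X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024. arXiv:2403.19911.

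[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42(2), 1995.

[8] W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *J. Logic Programming* 1(3), 1984.

[9] E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.

[10] S. Even and Y. Shiloach. An on-line edge-deletion problem. *J. ACM* 28(1), 1981.

[11] M. Jurdziński. Small progress measures for solving parity games. *STACS*, 2000.

[12] J. W. Lloyd. *Foundations of Logic Programming*, 2nd ed. Springer, 1987.

[13] Z. Lonc and M. Truszczyński. On the problem of computing the well-founded semantics. *Theory and Practice of Logic Programming* 1(5), 2001.

[14] X. Mao, G. Yang and J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.

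[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *STOC*, 1991.

[16] P. Parys. Some results on complexity of μ-calculus evaluation in the black-box model. *RAIRO Theoretical Informatics and Applications* 47(1):97–109, 2013.

[17] Y.-D. Shen, J.-H. You and L.-Y. Yuan. Enhancing Global SLS-resolution with loop cutting and tabling mechanisms. arXiv:cs/0507035.

[18] Y.-D. Shen, L.-Y. Yuan and J.-H. You. SLT-resolution for the well-founded semantics. arXiv:cs/0002016, 2000.

[19] I. Tachmazidis, G. Antoniou and W. Faber. Efficient computation of the well-founded semantics over big data. arXiv:1405.2590, 2014.

[20] A. Van Gelder. The alternating fixpoint of logic programs with negation. *J. Comput. System Sci.* 47(1), 1993.

[21] A. Van Gelder, K. A. Ross and J. S. Schlipf. The well-founded semantics for general logic programs. *J. ACM* 38(3), 1991.

[22] N.-F. Zhou, T. Sato and Y.-D. Shen. Linear tabling strategies and optimizations. *Theory and Practice of Logic Programming* 8(1), 2008.

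[23] Polynomially many queries suffice for black-box nested fixpoint evaluation. arXiv:2612.42286, 2026.
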